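# A short proof of the variance reduction expression for the Rao-Blackwellised particle filter

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Rao-Blackwellised particle filter simulates one part of the state and integrates the other part exactly. Lindsten, Schön and Olsson (2011) found an exact recursion for the resulting change in asymptotic variance, assuming multinomial resampling at every step and a compatibility condition on the proposal kernels. We give a simpler proof of their theorem at full strength. It consists of computing the marginal of one signed measure in two ways and substituting the result twice. It needs no Radon-Nikodym derivative of a conditional distribution, and the calculation omitted from the original proof becomes one of the substitutions. For completeness, we also derive the underlying central limit theorem, for initial particle systems that are consistent, asymptotically normal and give no weight to null sets.

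*Keywords:* Particle filtering, Rao-Blackwellisation, Asymptotic variance, Variance reduction.

## 1. INTRODUCTION AND RELATED WORK

State estimation in nonlinear or non-Gaussian models can rarely be carried out in closed form. Particle filters (Gordon et al., 1993) therefore replace the posterior distribution by a weighted random sample. When part of the state is tractable given the rest, only the rest has to be sampled. This gives the Rao-Blackwellised particle filter (RBPF), see Doucet et al. (2000b) and Schön et al. (2005). Its particles usually cost more than those of the standard particle filter (SPF), so one wants to know how much accuracy is gained in return.

Doucet et al. (2000a) answer this question for importance sampling without resampling, where the gain is an expected conditional variance. Chopin (2004) includes resampling and proves an inequality between the asymptotic variances, for matched proposals and test functions of the sampled component. Lindsten, Schön and Olsson (2011), hereafter LSO, obtain the exact difference in their Theorem 3. They allow test functions of the whole state, as well as a mismatch between the proposals, which contributes a term of indefinite sign. More recently, Bon and Lee (2025) treat marginalisation by factorising the kernels of a given filter. Their Theorem 4.1 gives a sum of expected conditional variances and has no mismatch term. We know of no proof of the full LSO expression other than the original one.

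In this paper we give a simpler proof, for the same filters and under the same compatibility condition. The original argument compares the weight functions of the two filters. We compare only the marginals of the measures that they define. For matched proposals, the resulting identity is the familiar one behind Doucet et al. (2000a) and Chopin (2004): the marginal weighted integrand is a conditional expectation of the full one. Our contribution is to obtain its mismatched form directly, and to show that it settles both terms of the recursion at once.

Section 2 introduces the filters and Section 3 their asymptotic variances. The theorem is stated in Section 4 and interpreted in Section 5. Section 6 compares the two proofs, and Section 7 concludes. Complete proofs are given in Appendix A.

## 2. BACKGROUND

### 2.1 Notation

We write $\mu(h)=\int h\,d\mu$. For a transition kernel $R$, let $Rh(x)=\int h(y)R(x,dy)$, and let $\mu R$ be the measure $h\mapsto\mu(Rh)$. Elements of $\mathsf L^p(\mu)$ are, as usual, identified when they agree $\mu$-almost everywhere. Since $\mu(|Rh|)\le\mu R(|h|)$, the kernel $R$ is a well-defined map from $\mathsf L^1(\mu R)$ to $\mathsf L^1(\mu)$.

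For a transition kernel $\kappa(dz\mid\xi)$ and a function $h(\xi,z)$, we put

$$\kappa(h)(\xi)=\int h(\xi,z)\,\kappa(dz\mid\xi),\qquad \operatorname{Var}_\kappa(h)=\kappa(h^2)-\kappa(h)^2 .$$

The arrows $\xrightarrow{\mathrm P}$ and $\xrightarrow{\mathrm D}$ denote convergence in probability and in distribution as $N\to\infty$.

### 2.2 Particle filtering

Fix the observations, and let $\phi_t$ be the smoothing distribution of the state trajectory on $\mathsf X^t$. All that we use is that each $\phi_t$ is a probability measure. For $t\ge2$, choose a transition kernel $R_{t-1}$ from $\mathsf X^{t-1}$ to $\mathsf X^t$ with $\phi_t\ll\phi_{t-1}R_{t-1}$, and set

$$\pi_t=\phi_{t-1}R_{t-1},\qquad W_{t-1}=\frac{d\phi_t}{d\pi_t}.\tag{1}$$

The SPF updates a weighted empirical measure $\phi^N_{t-1}$ by multinomial resampling, propagation through $R_{t-1}$, and weighting. Equivalently, given the past, it draws $x^{N,1},\dots,x^{N,N}$ independently from $\pi^N_t=\phi^N_{t-1}R_{t-1}$ and returns

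$$\phi^N_t(f)=\frac{\sum_{j=1}^N W_{t-1}(x^{N,j})f(x^{N,j})}{\sum_{j=1}^N W_{t-1}(x^{N,j})}.\tag{2}$$

If the denominator vanishes, we formally set $\phi^N_t=\phi_t$. In the setting of Theorem 1 below, the probability of this event tends to zero.

### 2.3 Rao-Blackwellised particle filter

Let $\mathsf X=\mathsf X_\xi\times\mathsf X_z$, write a trajectory as $x=(\xi,z)$, and suppose that

$$\phi_t(d\xi,dz)=\phi^m_t(d\xi)\,\phi^c_t(dz\mid\xi),\tag{3}$$

where the transition kernel $\phi^c_t$ is tractable. The RBPF is the filter of Section 2.2 applied to the marginals $\phi^m_t$. It uses proposal kernels $R^m_{t-1}$ with $\phi^m_t\ll\phi^m_{t-1}R^m_{t-1}$, and

$$\pi^m_t=\phi^m_{t-1}R^m_{t-1},\qquad W^m_{t-1}=\frac{d\phi^m_t}{d\pi^m_t}.\tag{4}$$

It estimates $\phi_t(f)$ by the weighted particle average of $\phi^c_t(f)$.

## 3. PROBLEM FORMULATION

Let $\sigma_1^2$ and $\tau_1^2$ be the initial variances of the SPF and the RBPF. They may be any finite nonnegative functionals, on sets $\mathsf D_1\subset\mathsf L^1(\phi_1)$ and $\mathsf D^m_1\subset\mathsf L^1(\phi^m_1)$ respectively. With $\bar f=f-\phi_t(f)$ and $\bar g=g-\phi^m_t(g)$, define

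$$\sigma_t^2(f)=\sigma_{t-1}^2\big(R_{t-1}(W_{t-1}\bar f)\big)+\pi_t\big((W_{t-1}\bar f)^2\big),\tag{5a}$$

$$\tau_t^2(g)=\tau_{t-1}^2\big(R^m_{t-1}(W^m_{t-1}\bar g)\big)+\pi^m_t\big((W^m_{t-1}\bar g)^2\big).\tag{5b}$$

These are equations (10) and (11) of LSO. We use them wherever they have a meaning and a finite value. Thus the domain of $\sigma_t^2$ is

$$\mathsf D_t=\big\{f\in\mathsf L^1(\phi_t):\ W_{t-1}\bar f\in\mathsf L^2(\pi_t),\ \ R_{t-1}(W_{t-1}\bar f)\in\mathsf D_{t-1}\big\},$$

and the domain $\mathsf D^m_t$ of $\tau_t^2$ is defined in the same way.

That (5) gives the asymptotic variances of the filters is well known, under various conditions (Chopin, 2004; Künsch, 2005; Douc and Moulines, 2008). We include the following version so that this interpretation does not rest on a citation.

**Theorem 1.** (Asymptotic normality) *If the following statements hold for $t=1$, then they hold for every $t$.*

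1. *$\phi^N_t(B)=0$ almost surely whenever $\phi_t(B)=0$.*
2. *$\phi^N_t(f)\xrightarrow{\mathrm P}\phi_t(f)$ for every $f\in\mathsf L^1(\phi_t)$.*
3. *$\sqrt N\big(\phi^N_t(f)-\phi_t(f)\big)\xrightarrow{\mathrm D}\mathcal N(0,\sigma_t^2(f))$ for every $f\in\mathsf D_t$.*

*The same is true of the RBPF, with $\phi^m_t$, $\mathsf D^m_t$ and $\tau_t^2$.*

**Proof.** See Appendix A.

By the classical limit theorems, initialisation by importance sampling satisfies the three conditions, with its usual asymptotic variance. Neither these conditions nor Theorem 1 enter the main result, which holds for the quantities (5) however the filters are initialised.

The object of interest is the difference

$$\Delta_t(f)=\sigma_t^2(f)-\tau_t^2(\phi^c_t(f)),\qquad f\in\tilde{\mathsf D}_t=\{f\in\mathsf D_t:\phi^c_t(f)\in\mathsf D^m_t\}.\tag{6}$$

*Remark 1.* LSO use (5) on classes $\mathsf A_t$ and $\mathsf A^m_t$ specified by moment conditions. Take $\mathsf D_1=\mathsf A_1$ and $\mathsf D^m_1=\mathsf A^m_1$. Then $\tilde{\mathsf D}_t$ contains every function for which their recursions define $\Delta_t(f)$, so no test function covered by their theorem is lost. They also identify functions that agree almost everywhere, in passing from their (A.11) to (A.12).

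## 4. THE MAIN RESULT

The two proposal kernels are linked by the following condition.

**Assumption 1.** There are a measurable function $a_t:\mathsf X_\xi^t\to(0,\infty)$ and a transition kernel $\pi^c_t$ from $\mathsf X_\xi^t$ to $\mathsf X_z^t$ such that, for every $\tilde\xi\in\mathsf X_\xi^{t-1}$,

$$\int\phi^c_{t-1}(d\tilde z\mid\tilde\xi)\,R_{t-1}\big((\tilde\xi,\tilde z),d\xi\,dz\big)=a_t(\xi)\,R^m_{t-1}(\tilde\xi,d\xi)\,\pi^c_t(dz\mid\xi).$$

This is Assumption 1 of LSO without their further requirement $\phi^c_t(\cdot\mid\xi)\ll\pi^c_t(\cdot\mid\xi)$, which we do not use. Applying both sides to a measurable $h\ge0$, and then integrating against $\phi^m_{t-1}$, gives

$$\phi^c_{t-1}(R_{t-1}h)=R^m_{t-1}\big(a_t\,\pi^c_t(h)\big),\tag{7a}$$

$$\pi_t(h)=\pi^m_t\big(a_t\,\pi^c_t(h)\big).\tag{7b}$$

Taking positive and negative parts extends both relations to $h\in\mathsf L^1(\pi_t)$, with (7a) holding in $\mathsf L^1(\phi^m_{t-1})$.

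**Theorem 2.** (LSO, Theorem 3) *Let $t\ge2$, let Assumption 1 hold at time $t$, and let $f\in\tilde{\mathsf D}_t$. Put $\bar\psi=\phi^c_t(f)-\phi_t(f)$. Then $R_{t-1}(W_{t-1}\bar f)\in\tilde{\mathsf D}_{t-1}$, and*

$$\begin{aligned}\Delta_t(f)={}&\Delta_{t-1}\big(R_{t-1}(W_{t-1}\bar f)\big)\\&+\phi^m_{t-1}R^m_{t-1}\Big(\frac{1-a_t}{a_t}\,(W^m_{t-1}\bar\psi)^2+a_t\operatorname{Var}_{\pi^c_t}(W_{t-1}\bar f)\Big).\end{aligned}\tag{8}$$

**Proof.** See Appendix A.

The idea is that the signed measure $\bar f\,\phi_t$ has $\xi$-marginal $\bar\psi\,\phi^m_t$. The densities of these two measures, with respect to $\pi_t$ and $\pi^m_t$, are exactly the functions that drive the two recursions (5).

## 5. THE ROLE OF THE PROPOSAL KERNELS

By (7b), the $\xi$-marginal of $\pi_t$ is $a_t\pi^m_t$, and $\pi^c_t$ is the conditional distribution of $z$ under $\pi_t$. This explains the two summands in the second line of (8). The first is the effect of proposing $\xi$ from $a_t\pi^m_t$ instead of $\pi^m_t$, and it can have either sign. The second is the cost of simulating $z$ instead of integrating it out.

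Suppose that Assumption 1 holds with $a_s\equiv1$ for $2\le s\le t$, as LSO note for the bootstrap kernels. Then only the second summand remains at each step. If also $\Delta_1\ge0$ on $\tilde{\mathsf D}_1$, induction gives $\Delta_t\ge0$ on $\tilde{\mathsf D}_t$.

## 6. DISCUSSION

The original proof has three parts, listed here with the equation numbers of LSO.

1. In (A.3)–(A.5), a chain rule for products of measures and kernels relates $W_{t-1}$ to $W^m_{t-1}$ through the derivative $d\phi^c_t/d\pi^c_t$. This requires a version of the derivative that is jointly measurable in $(\xi,z)$.
2. In (A.6)–(A.10), a second moment is split into a squared mean and a variance, and the derivative is integrated out again to evaluate the mean.
3. In (A.11), the functions passed back to time $t-1$ by the two recursions are related by a separate calculation, which is described as tedious and omitted.

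Our proof keeps the splitting of the second moment, and the relation (7b), which is their (A.6). The first part disappears, together with the integration that undoes it, because the conditional derivative is never introduced. The required mean comes instead from the single line (12) below. The third part is then just (7a) with that mean inserted.

## 7. CONCLUSIONS

For filters with multinomial resampling at every step and proposals satisfying Assumption 1, the LSO expression follows from one marginalisation and two substitutions. The argument holds on arbitrary measurable spaces, for every test function for which both variance recursions are defined and finite.

## Appendix A. PROOFS

The two proofs are independent of each other. In both, we omit the time indices of $R$, $R^m$, $W$, $W^m$, $a$ and $\pi^c$.

**Proof of Theorem 1.** We use induction and conditional characteristic functions, as do Chopin (2004) and Künsch (2005). The RBPF is the same algorithm with different targets, so it suffices to treat the SPF. Assume statements 1–3 at time $t-1$.

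By statement 1, any given $\pi_t$-null set is almost surely $\pi^N_t$-null. Since $W$ vanishes $\pi_t$-almost everywhere on a $\phi_t$-null set, statement 1 holds at time $t$. Statement 2, applied to $Rh$, gives

$$\pi^N_t(h)\xrightarrow{\mathrm P}\pi_t(h),\qquad h\in\mathsf L^1(\pi_t).\tag{9}$$

For $k\in\{1,2\}$ and $h\in\mathsf L^k(\pi_t)$, put $\zeta_N=N\pi^N_t\big(e^{ih/N^{1/k}}-1\big)$. Whenever $\zeta_N\xrightarrow{\mathrm D}\zeta$, we have

$$\mathrm E\exp\Big(iN^{-1/k}\sum_{j}h(x^{N,j})\Big)=\mathrm E\,(1+\zeta_N/N)^N\longrightarrow\mathrm E\,e^{\zeta}.\tag{10}$$

The equality is conditional independence. The limit holds because $(1+w/N)^N\to e^w$ locally uniformly and $|1+\zeta_N/N|\le1$.

Replacing the exponential in $\zeta_N$ by its Taylor polynomial of degree $k$ causes an error of at most $\pi^N_t(r_N)$, where $r_N=|h|^k\min(2,|h|/N^{1/k})$. This error is $o_{\mathrm P}(1)$. Indeed, for $N\ge M$ it is at most $\pi^N_t(r_M)\xrightarrow{\mathrm P}\pi_t(r_M)$, and $\pi_t(r_M)\to0$ as $M\to\infty$ by dominated convergence.

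For $k=1$, we get $\zeta_N\xrightarrow{\mathrm P}i\pi_t(h)$. Applying (10) to all real multiples of $h$ shows that $N^{-1}\sum_jh(x^{N,j})\xrightarrow{\mathrm P}\pi_t(h)$. The choices $h=Wf$ and $h=W$ give statement 2.

For $k=2$, take $f\in\mathsf D_t$, $U=W\bar f$ and $h=uU$ with $u\in\mathbb R$. Since $RU\in\mathsf D_{t-1}$ and $\phi_{t-1}(RU)=\phi_t(\bar f)=0$, statement 3 and (9) give

$$\zeta_N=iu\sqrt N\,\phi^N_{t-1}(RU)-\tfrac{u^2}{2}\pi^N_t(U^2)+o_{\mathrm P}(1)\ \xrightarrow{\mathrm D}\ iuG-\tfrac{u^2}{2}\pi_t(U^2),$$

where $G\sim\mathcal N(0,\sigma_{t-1}^2(RU))$. The limit in (10) is then $\exp(-u^2\sigma_t^2(f)/2)$, so $N^{-1/2}\sum_jU(x^{N,j})\xrightarrow{\mathrm D}\mathcal N(0,\sigma_t^2(f))$. Dividing by $N^{-1}\sum_jW(x^{N,j})\xrightarrow{\mathrm P}1$ gives statement 3. ∎

**Proof of Theorem 2.** Put $U=W\bar f$ and $V=W^m\bar\psi$. By (3), $\bar\psi$ is $\phi^c_t(f)$ centred under $\phi^m_t$. The definitions (5) and (6) therefore read

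$$\Delta_t(f)=\big[\sigma_{t-1}^2(RU)-\tau_{t-1}^2(R^mV)\big]+\big[\pi_t(U^2)-\pi^m_t(V^2)\big],\tag{11}$$

where all four terms are defined and finite because $f\in\tilde{\mathsf D}_t$.

For every bounded measurable function $b$ of $\xi$, relations (7b), (1), (3) and (4) give, in turn,

$$\pi^m_t\big(b\,a\,\pi^c(U)\big)=\pi_t(bU)=\phi_t(b\bar f)=\phi^m_t(b\bar\psi)=\pi^m_t(bV).\tag{12}$$

Hence $a\,\pi^c(U)=V$ in $\mathsf L^1(\pi^m_t)$. Substitute this into (7a) with $h=U$, and into (7b) with $h=U^2$, using $\pi^c(U^2)=\pi^c(U)^2+\operatorname{Var}_{\pi^c}(U)$. We obtain

$$\phi^c_{t-1}(RU)=R^mV,\qquad\quad\pi_t(U^2)=\pi^m_t\Big(\frac{V^2}{a}+a\operatorname{Var}_{\pi^c}(U)\Big).$$

By the first equality, $RU\in\tilde{\mathsf D}_{t-1}$ and the first bracket in (11) is $\Delta_{t-1}(RU)$. By the second, and since $\pi^m_t=\phi^m_{t-1}R^m$, the other bracket is the last term of (8). ∎
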